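\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[sort]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\tilde{\bm{x}}}
\newcommand{\by}{\tilde{\bm{y}}}
\newcommand{\bl}{\tilde{\bm{\ell}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Optimal Hedging of Bayesian Regret in Offline Bandits\\ with Arbitrary Posteriors}
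\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of high-confidence Bayesian regret in offline bandits with no assumption on the posterior. Suppose that the regret may exceed its minimum by a factor $1+\eta$ and that the confidence may shrink by a factor $1-\tau$. We show that the difficulty of the problem is governed by one number, $h=(1+1/\eta)^{1/\tau}$. Mixing $h$ actions always suffices, whatever the number of actions $k$, the dimension, and the tails of the posterior, and this bound is tight up to a power of $\log h$. As a consequence, the problem has a polynomial-time approximation scheme that needs only $O(\log k)$ posterior samples at any fixed accuracy. We prove nearly matching lower bounds on its number of samples and, under the Gap Exponential Time Hypothesis, on the exponent of its $k^{O(h)}$ running time.
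\end{abstract}

\section{Introduction}

In an offline bandit, an agent sees a logged dataset and must commit to a policy without further experiments. A Bayesian agent summarizes the data by a posterior over the rewards. It can then judge a policy by its \emph{high-confidence Bayesian regret}, the smallest bound on the loss against the best action that holds with posterior probability $1-\delta$ \citep{Hong2023,Petrik2024}. This objective is a value-at-risk (VaR) and is not convex in the policy.

The greedy action minimizes \emph{expected} Bayesian regret \citep{Aouali2024,Petrik2024}. For the high-confidence objective, \citet{Petrik2024} observed that an agent can do better by \emph{hedging}, that is, by randomizing among actions. (See \citealp{Zhang2024}, for a frequentist benefit of randomization.) Their algorithm, \texttt{BRMOB}, finds a randomized policy by minimizing upper bounds that hold for Gaussian and sub-Gaussian posteriors. Many posteriors, such as those of hierarchical or nonlinear models, are available only through samples. For these, one must turn to scenario-based methods. Petrik et al.\ point out that such methods need many samples in large problems and lead to a mixed-integer program once randomization is allowed. This leaves three basic questions. How many actions must a good policy mix? How many posterior samples are needed to find it? How long does the search take?

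In this paper, we answer all three for arbitrary posteriors. We compare against the best randomized policy, losing a factor $1+\eta$ in regret and a factor $1-\tau$ in confidence. Each answer is expressed through the \emph{hedging number}
\begin{equation}\label{eq:h}
h=(1+1/\eta)^{1/\tau}.
\end{equation}
First, a uniform mixture of at most $h$ actions always meets the target, while some posteriors require $h/\operatorname{polylog}(h)$ actions even if unequal weights are allowed. Second, when $\tau$ is comparable to $\delta$, the number of samples that is necessary and sufficient is $h\log(k)/\delta$, up to powers of $\log h$. Third, the policy can be computed in time polynomial in $k^{h}$ and the number of samples, and the exponent cannot be lowered to $h^{1-\nu}$ for any $\nu>0$ unless the Gap Exponential Time Hypothesis (Gap-ETH) fails. To our knowledge, no approximation scheme was previously known for general posteriors.

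Replacing a mixture by the average of a few samples from it is a classical idea of Maurey \citep{Pisier1981}, and is widely used in games and optimization \citep{Althofer1994,Lipton1994,Barman2015}. Its error is additive and proportional to the range of the payoffs, or to some norm of them. This error can dwarf the optimal regret, because a quantile ignores rare events while ranges and norms do not. Our bound is multiplicative and uses only the fact that regret is nonnegative. The new step is to make the \emph{number} of sampled actions random and to control all sample sizes together with an identity of \citet{Spitzer1956}. For the lower bounds, we construct a posterior under which the failure probability of every policy has an exact formula.

Regret minimization is also a chance-constrained program. General sample bounds for such programs grow linearly with the number of decision variables \citep{Calafiore2005,Luedtke2008}. \citet{Xie2020} relax both the objective and the risk level, as we do, and obtain constant-factor guarantees for covering constraints. The regret constraint is of the opposite, packing, type. The work closest to our running-time results is that of \citet{Diakonikolas2020}. They show that, under Gap-ETH, properly learning a halfspace with bounded features and additive $\ell_\infty$ margin $\gamma$ has running-time exponent $\Theta(1/\gamma^2)$. Like them, we combine the Label Cover theorem of \citet{Manurangsi2020} with an anti-concentration construction. Our features are unbounded relative to the margin, which changes the algorithm, the construction, and the exponent.

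After fixing notation in Section~\ref{sec:prelim}, we define the problem and review existing methods in Section~\ref{sec:problem}. Section~\ref{sec:sparse} bounds the number of actions from both sides and gives the algorithm. Section~\ref{sec:complexity} shows that its sample size and running time are nearly optimal. All proofs are in the appendix, which also shows that far fewer actions suffice for log-concave posteriors.

\section{Preliminaries}\label{sec:prelim}

Vectors are bold and random variables usually carry a tilde. We write $[n]=\{1,\dots,n\}$ and let $\Delta_k$ be the probability simplex in $\Real^k$. A vector is \emph{$m$-sparse} if it has at most $m$ nonzero entries. Logarithms are natural unless a base is shown. For a random cost $\tilde x$ and $\delta\in(0,1)$,
\[
\VaR_{1-\delta}[\tilde x]=\min\{t\in\Real \mid \P[\tilde x>t]\le\delta\}.
\]
Thus $\VaR_{1-\delta}[\tilde x]\le t$ if and only if $\P[\tilde x>t]\le\delta$.

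\section{Bayesian Offline Bandits}\label{sec:problem}

This section states the objective and our notion of approximation, and then explains what existing algorithms guarantee.

\subsection{Problem Definition}

Let $\mathcal A$ be a set of $k\ge2$ actions. Action $a$ has mean reward $r(a;\bm\theta)$, and $\tilde{\bm\theta}$ is distributed according to the posterior given the logged data. The linear model $r(a;\bm\theta)=\bm\phi_a\tr\bm\theta$ with $\bm\theta\in\Real^d$ is a special case, but we require only that rewards be finite and measurable. The regret of action $a$ is
\[
\tilde x_a=\max_{a'\in\mathcal A}r(a';\tilde{\bm\theta})-r(a;\tilde{\bm\theta})\;\ge\;0 .
\]
Following \citet{Petrik2024}, the high-confidence Bayesian regret of a policy $\bpi\in\Delta_k$ and its optimal value are
\[
\Reg_\delta(\bpi)=\VaR_{1-\delta}[\bpi\tr\bx],\qquad \Reg^\star_\delta=\min_{\bpi\in\Delta_k}\Reg_\delta(\bpi).
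\]
The minimum exists because $\Reg_\delta$ is lower semicontinuous, by Fatou's lemma.

\begin{definition}
Let $\delta\in(0,\frac12)$, $\eta>0$, and $\tau\in(0,1)$, and define $\delta'$ by $1-\delta'=(1-\delta)(1-\tau)$. A policy $\bpi$ is \emph{$(\eta,\tau)$-optimal} if
\[
\Reg_{\delta'}(\bpi)\;\le\;(1+\eta)\,\Reg^\star_\delta .
\]
\end{definition}

Note that $\delta+\tau/2\le\delta'\le\delta+\tau$. Throughout, $h$ is given by~\eqref{eq:h} and
\[
L=32+\log h .
\]
Our upper bounds hold for all values of the parameters. The lower bounds use a mild restriction.

\begin{assumption}\label{asm:range}
The parameters satisfy $\tau\le 2/5$ and $\delta'<1/2$.
\end{assumption}

\subsection{Baseline Algorithms}

\paragraph{Moment-based Methods}
\texttt{Greedy}, lower confidence bound methods such as \texttt{FlatOPO} \citep{Hong2023}, and \texttt{BRMOB} see the posterior only through its mean and its covariance or sub-Gaussian covariance factor. Such information yields upper bounds on the regret. It cannot yield a finite approximation ratio for general posteriors, even with bounded rewards.

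\begin{example}
Let $\tilde b$ be Bernoulli with mean $\delta$. Action $a_1$ has reward $1/2$, and action $a_2$ has reward $1/2\pm(\tilde b-\delta)/2$. The two choices of sign give the same mean, covariance, and covariance factors. In both cases $\Reg^\star_\delta=0$. For $\delta'<1/2$, the only policy with $\Reg_{\delta'}=0$ is $a_1$ under one sign and $a_2$ under the other.
\end{example}

\paragraph{Scenario-based Methods}
A \emph{scenario} is an independent draw of the reward vector from the posterior. The baseline called \texttt{Scenario} by \citet{Petrik2024} returns the single action whose regret has the smallest empirical VaR. Our algorithm extends it to small mixtures, and Section~\ref{sec:compare} bounds its approximation ratio.

\section{Minimizing Regret with Sparse Policies}\label{sec:sparse}

In this section, we bound the regret lost by mixing only a few actions, show that the bound is tight, and turn it into an algorithm. Appendix~\ref{app:sparse} contains the proofs.

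\subsection{Bayesian Regret Bounds}

Let $\mathcal U_m$ be the set of policies that choose uniformly from a list of at most $m$ actions, with repetitions allowed.

\begin{theorem}\label{thm:upper}
For every posterior, every $\bpi\in\Delta_k$, and every integer $m\ge1$, there is a policy $\bpi'\in\mathcal U_m$ with
\begin{equation}\label{eq:upper}
\Reg_{\delta'}(\bpi')\;\le\;\frac{\Reg_\delta(\bpi)}{1-(m+1)^{-\tau}} .
\end{equation}
In particular, $\mathcal U_{\lfloor h\rfloor}$ contains an $(\eta,\tau)$-optimal policy.
\end{theorem}

Drawing a fixed number $n$ of actions from $\bpi$ does not prove the theorem. For each $n$, there is a nonnegative variable whose $n$-sample average exceeds twice its mean with constant probability. However, no single variable behaves this way at many scales of $n$. We therefore choose $n\in[m]$ with probability proportional to $1/n$.

One might hope to improve the slow rate $m^{-\tau}$ by selecting actions or weights more carefully. The next theorem rules this out.

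\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Under Assumption~\ref{asm:range}, there is a bandit with a finitely supported posterior and rewards in $[0,1]$ in which every $(\eta,\tau)$-optimal policy gives positive probability to more than $h/(CL^5)$ actions.
\end{theorem}

Since $h\to\infty$ as either $\eta$ or $\tau$ tends to zero, neither relaxation can be dropped. The two theorems also determine the value of hedging.

\begin{corollary}\label{cor:ratio}
Under Assumption~\ref{asm:range}, let $\kappa(m)$ be the smallest number such that every bandit has an $m$-sparse policy with $\Reg_{\delta'}(\bpi)\le\kappa(m)\,\Reg^\star_\delta$. Then, with universal implied constants,
\[
\kappa(m)=\Theta\Big(1+\frac{1}{\tau\log(m+1)}\Big).
\]
For fixed $\tau$ and $m\to\infty$, we have $\kappa(m)=1+m^{-\tau+o(1)}$.
\end{corollary}

In the worst case, therefore, deterministic policies lose a factor of order $1/\tau$, and reducing this factor to a constant takes $\exp(\Theta(1/\tau))$ actions.

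\subsection{Optimization Algorithm}

Theorem~\ref{thm:upper} replaces the simplex by a finite set whose size is polynomial in $k$. Algorithm~\ref{alg} minimizes the empirical VaR over this set. It enlarges the lists by a factor $e$ to leave room for sampling error.

\begin{algorithm}[h]
\caption{\texttt{SparseScenario}}\label{alg}
\KwIn{Posterior sampler, parameters $\delta,\eta,\tau$, failure probability $\beta\in(0,1)$}
$m\gets\lfloor eh\rfloor$, \quad $\gamma\gets(1-\delta)\tau/(2L)$\;
Draw $N=\big\lceil 32\,\delta' L^2\tau^{-2}\,(m\log k+\log(2/\beta))\big\rceil$ scenarios and compute their regret vectors\;
\Return{a policy $\bpi\in\mathcal U_m$ minimizing $\VaR_{1-\delta'+\gamma}[\bpi\tr\bx]$ under the empirical distribution}\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every posterior, \texttt{SparseScenario} returns an $(\eta,\tau)$-optimal policy with probability at least $1-\beta$. It uses $O(Nmk^m)$ arithmetic operations.
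\end{theorem}

For fixed $\eta$, $\tau$, and $\beta$, the algorithm runs in time polynomial in $k$ and draws $O(\log k)$ scenarios. The dimension of $\bm\theta$ plays no role.

\section{Complexity Analysis}\label{sec:complexity}

A large support does not by itself make a policy hard to find, as the uniform policy shows. In this section, we prove that $h$ also controls the samples and the time that \emph{any} algorithm needs, including algorithms that return dense policies. Appendix~\ref{app:complexity} contains the proofs.

\subsection{Sample-Based Lower Bound}

\begin{theorem}\label{thm:samples}
There is a universal constant $C$ with the following property. Suppose that Assumption~\ref{asm:range} holds and $k\ge C(1+\eta)^4h^2L^2$. Consider an algorithm that observes only $N$ scenarios and, for every posterior with rewards in $[0,1]^k$, returns an $(\eta,\tau)$-optimal policy with probability at least $2/3$. Then
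\[
N\;\ge\;\frac{h\log k}{C\,\tau L^5}.
\]
\end{theorem}

For constant $\beta$, the sample size of Algorithm~\ref{alg} exceeds this bound by a factor $O(L^7\delta'/\tau)$. This factor is polylogarithmic in $h$ when $\tau=\Omega(\delta)$. The same is true whenever $\eta\le1$, since then $1/\tau\le\log_2h$.

\subsection{Limitation of Efficient Algorithms}

To separate computation from estimation, suppose that the posterior is given exactly, as a table $I$ of rational reward vectors in $[0,1]^k$ and their probabilities. Let $|I|$ be its length. Searching $\mathcal U_{\lfloor h\rfloor}$ then takes time $|I|^{O(h)}$. The next theorem shows that this exponent is nearly optimal under randomized Gap-ETH, which we state in Appendix~\ref{app:background}.

\begin{theorem}\label{thm:time}
Assume Gap-ETH and fix a rational $\nu\in(0,\frac12]$. Let $(\delta_j,\eta_j,\tau_j)_{j\ge1}$ be a computable sequence of rational parameters that satisfy Assumption~\ref{asm:range} and
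\[
h_j=j^{1+o(1)},\qquad \tau_j=O(\delta_j),\qquad \log(1+\eta_j)=O(j^{\nu/8}).
\]
Let $f$ be any function. No algorithm, given $I$ and any sufficiently large $j$, returns an $(\eta_j,\tau_j)$-optimal policy at level $\delta_j$ with probability at least $2/3$ in time
\[
f(j)\cdot|I|^{\,h_j^{1-\nu}} .
\]
\end{theorem}

The sequence lets one statement cover both natural regimes. If $\delta$ and $\tau$ are fixed and $\eta\to0$, the optimal exponent is $\eta^{-1/\tau+o(1)}$. If $\eta$ is fixed and $\tau=\delta\to0$, it is $(1+1/\eta)^{(1-o(1))/\delta}$. In the second regime, the degree of the polynomial must grow exponentially in $1/\delta$.

\subsection{Comparison with Scenario}\label{sec:compare}

When the degree of the polynomial may not depend on $\delta$, the deterministic baseline is close to the best possible.

\begin{corollary}\label{cor:scenario}
Run at empirical tolerance $7\delta/4$ with $O(\log(k/\beta)/\delta)$ scenarios, \texttt{Scenario} returns a policy with $\Reg_{2\delta}(\bpi)\le(1+3/\delta)\,\Reg^\star_\delta$ with probability at least $1-\beta$. Under Gap-ETH, no algorithm with running time $f(\delta)\,|I|^{O(1)}$ guarantees
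\[
\Reg_{2\delta}(\bpi)\;\le\;\frac{\Reg^\star_\delta}{20\,\delta\log\log(1/\delta)}
\]
with probability at least $2/3$ for all tables $I$ and all sufficiently small $\delta$.
\end{corollary}

Improving on \texttt{Scenario} by more than order $\log\log(1/\delta)$ in such time thus requires assumptions on the posterior. Sub-Gaussianity alone is not enough, because the hard instances have bounded rewards.

\section{Conclusion}

We showed that high-confidence Bayesian regret can be minimized to any fixed accuracy in polynomial time under every posterior. The hedging number $(1+1/\eta)^{1/\tau}$ determines, up to lower-order factors, the worst-case support of the policy, the number of scenarios, and, under Gap-ETH, the exponent of the running time.

The upper bounds use only nonnegativity, so they apply more widely. They hold for the VaR of any long-only portfolio of nonnegative losses. They also hold in offline reinforcement learning with uncertain transitions, if an action is a deterministic policy drawn at the start of an episode. The number of scenarios is then logarithmic in the number of such policies, although the search is no longer efficient. Our lower bounds use purpose-built posteriors and have large constants, and Appendix~\ref{app:logconcave} shows that log-concave posteriors need much less hedging. Identifying other families with this property is a natural next step.

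\appendix

\section{Technical Background and Lemmas}\label{app:background}

The proofs of Sections~\ref{sec:sparse} and~\ref{sec:complexity} rely on four published results.

\begin{fact}[{\citealp{Spitzer1956}; \citealp[Section XII.7]{Feller1971}}]\label{fact:spitzer}
If $\tilde s_n$ are the partial sums of i.i.d.\ real random variables, then
\[
\P[\tilde s_n\le0\text{ for all }n\ge1]=\exp\Big(-\sum_{n\ge1}\frac1n\,\P[\tilde s_n>0]\Big).
\]
\end{fact}

\begin{fact}[{\citealp[Corollary 8.9]{Kyprianou2014}}]\label{fact:levy}
Let $X(s)=ts-Y(s)$, where $t>0$ and $Y$ is a compound Poisson process with positive jumps. Let $\psi(\lambda)=\log\E[e^{\lambda X(1)}]$, let $q>0$, and let $\lambda$ be the positive root of $\psi(\lambda)=q$. If $T$ is an independent exponential time with rate $q$, then $X(T)$ has density $qe^{-\lambda z}/\psi'(\lambda)$ on $z>0$. Hence
\[
\P[X(T)>0]=\frac{q}{\lambda\,\psi'(\lambda)} .
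\]
\end{fact}

\begin{fact}[{\citealp[Theorem 6.8]{Shalev2014}}]\label{fact:vc}
For a class of events of VC dimension $v$, a sample of size $O((v+\log(1/\beta))/\gamma^2)$ estimates all their probabilities within $\gamma$, with probability at least $1-\beta$.
\end{fact}

Randomized Gap-ETH states that, for some $\zeta>0$, no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates a $\zeta$ fraction of the clauses.

A \emph{Label Cover} instance consists of a bipartite graph on $U\cup V$, a finite alphabet for each vertex, and a map $P_{uv}$ from the labels of $u\in U$ to the labels of $v\in V$ for each edge $uv$. It is \emph{satisfiable} if some labeling $\sigma$ has $P_{uv}(\sigma_u)=\sigma_v$ on every edge. A labeling of $U$ \emph{weakly agrees} at $v$ if $P_{uv}(\sigma_u)=P_{u'v}(\sigma_{u'})$ for two distinct neighbors $u,u'$ of $v$. This notion goes back to \citet{Feige1998}.

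\begin{fact}[{\citealp[Theorem 9 of the arXiv version]{Manurangsi2020}}]\label{fact:lc}
Assume Gap-ETH, and fix an integer $t\ge2$, a number $\mu>0$, and a function $f$. Consider biregular Label Cover instances of size $Z$ with $|U|=n$ in which the vertices of $V$ have degree $t$. No $f(n)Z^{o(n)}$-time algorithm distinguishes satisfiable instances from those in which every labeling of $U$ weakly agrees at less than a $\mu$ fraction of $V$.
\end{fact}

\section{Proofs of Section~\ref{sec:sparse}}\label{app:sparse}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first record a direct consequence of two classical results.

\begin{lemma}\label{lem:scales}
Let $\tilde s_n$ be the partial sums of i.i.d.\ nonnegative random variables with mean at most $t$. For every $c>1$,
\[
\sum_{n\ge1}\frac1n\,\P[\tilde s_n>cnt]\;\le\;-\log(1-1/c).
\]
\end{lemma}
\begin{proof}
If $t=0$, every term vanishes. Otherwise, the averages $\tilde s_n/n$ form a nonnegative reverse martingale, so Doob's maximal inequality gives $\P[\tilde s_n\le cnt\text{ for all }n]\ge1-1/c$. Apply Fact~\ref{fact:spitzer} to $\tilde s_n-cnt$.
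\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t=\Reg_\delta(\bpi)$ and $E=\{\bpi\tr\bx\le t\}$, so that $\P[E]\ge1-\delta$. Let $c=1/(1-(m+1)^{-\tau})$. Draw actions $\tilde a_1,\tilde a_2,\dots$ from $\bpi$, independently of each other and of $\bx$, and let $\tilde{\bpi}_n$ be uniform on the first $n$ of them.

For each value of $\bx$ in $E$, the regrets of the sampled actions are i.i.d.\ and nonnegative, with mean at most $t$. Applying Lemma~\ref{lem:scales} and averaging over $E$,
\[
\sum_{n=1}^m\frac1n\,\P[\tilde{\bpi}_n\tr\bx>ct\mid E]\;\le\;\tau\log(m+1)\;\le\;\tau\sum_{n=1}^m\frac1n .
\]
Hence the conditional probability is at most $\tau$ for some $n\le m$. By independence, it is at most $\tau$ for some realization $\bpi'\in\mathcal U_m$ of $\tilde{\bpi}_n$. Then $\P[(\bpi')\tr\bx\le ct]\ge(1-\delta)(1-\tau)$, which is~\eqref{eq:upper}. For $m=\lfloor h\rfloor$ we have $(m+1)^{-\tau}<h^{-\tau}=\eta/(1+\eta)$, and so $c<1+\eta$.
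\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a random loss vector that penalizes every sparse mixture, make its distribution finite, and embed it in a bandit. The embedding is general enough to be reused in Appendix~\ref{app:complexity}.

\begin{lemma}\label{lem:levy}
Let $c>1$, $\rho\in(0,\frac12]$, $\eps\in(0,\frac1{32}]$, and $Q=(1-1/c)^{-1/\rho}$. For every integer $M\ge c^2Q/\eps$, there is a random vector $\by\in\Real_+^M$ such that
\begin{enumerate}
\item[(i)] $\P\big[\frac1M\sum_i\tilde y_i>1+\eps(1-1/c)\big]\le\eps\rho$, and
\item[(ii)] $\P[\bw\tr\by>c]\ge(1-3\eps)\rho$ for every $\bw\in\Delta_M$ with at most $\eps^5Q/4$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $b=\rho/(1-\rho)\in(0,1]$ and $\lambda_0=(1-1/c)^{1/b}\in(0,1)$, so that $Q=\lambda_0^{-(1+b)}$. For $\xi\ge0$, define
\[
g(\xi)=c\Big(\frac{\xi+\lambda_0}{\xi+1}\Big)^{b},\qquad \varphi(\xi)=\xi\,\big(c-g(\xi)\big).
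\]
The function $g$ is increasing and concave, with $g(0)=c\lambda_0^b=c-1$ and $g'(0)\le bc\lambda_0^{b-1}$.

We claim that $\varphi$ is the Laplace exponent of a compound Poisson process. The binomial series gives $1-(1-v)^b=\sum_{j\ge1}p_jv^j$ for $|v|<1$, where $p_1=b$ and $p_{j+1}=p_j(j-b)/(j+1)$. Therefore the numbers $r_j=cp_j(1-\lambda_0)^j$ are nonincreasing and tend to zero. With $z=1/(1+\xi)$, we have $c-g(\xi)=\sum_jr_jz^j$ and $\xi z=1-z$. Summation by parts gives
\[
\varphi(\xi)=(1-z)\sum_{j\ge1}r_jz^{j-1}=\sum_{j\ge1}(r_j-r_{j+1})(1-z^j).
\]
Here $z^j$ is the Laplace transform of the Gamma$(j,1)$ law. Let $Y$ be the compound Poisson process that makes Gamma$(j,1)$ jumps at rate $r_j-r_{j+1}$ for each $j$. Then $\E[e^{-\xi Y(s)}]=e^{-s\varphi(\xi)}$, as claimed.

Let $Y_1,\dots,Y_M$ be independent copies of $Y$, and let $T$ be an independent exponential time with rate $q=c\eps^2/2$. Set $\tilde y_i=Y_i(T)/T$.

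\emph{An exact formula.} Fix $\bw\in\Delta_M$ and $t>1$, and let $X(s)=ts-\sum_iw_iY_i(s)$. Its exponent is
\[
\psi(\lambda)=t\lambda-\sum_i\varphi(w_i\lambda)=\lambda G(\lambda),\qquad G(\lambda)=t-c+\sum_iw_i\,g(w_i\lambda)\;\ge\;t-1 .
\]
From now on, let $\lambda>0$ solve $\lambda G(\lambda)=q$. The jumps have densities, so $\P[X(T)=0]=0$. Let $p=\P[\bw\tr\by>t]=\P[X(T)<0]$. Fact~\ref{fact:levy} gives $1-p=G(\lambda)/(G(\lambda)+\lambda G'(\lambda))$, that is,
\begin{equation}\label{eq:odds}
\frac{p}{1-p}=\frac{\lambda G'(\lambda)}{G(\lambda)} .
\end{equation}

\emph{Proof of (i).} Take $\bw$ uniform and $t=1+\zeta$, where $\zeta=\eps(1-1/c)=\eps\lambda_0^b$. Then $G(\lambda)\ge\zeta$, $\lambda\le q/\zeta$, and $G'(\lambda)\le g'(0)/M$. By~\eqref{eq:odds},
\[
p\;\le\;\frac{q\,g'(0)}{\zeta^2M}\;\le\;\frac{bc^2Q}{2M}\;\le\;\frac{b\eps}2\;\le\;\eps\rho .
\]

\emph{Proof of (ii).} Take $t=c$, and put $\xi_i=w_i\lambda$ and $v_i=\xi_ig(\xi_i)/q$. The equation $\lambda G(\lambda)=q$ says that $\sum_iv_i=1$, and~\eqref{eq:odds} becomes
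\begin{equation}\label{eq:odds2}
\frac p{1-p}=\sum_iv_i\,\frac{\xi_ig'(\xi_i)}{g(\xi_i)}
=b\Big(1-\sum_iv_i\frac{\lambda_0}{\xi_i+\lambda_0}-\sum_iv_i\frac{\xi_i}{\xi_i+1}\Big).
\end{equation}
The function $\xi g(\xi)$ is strictly increasing, and $\eps g(\eps)\ge c\eps^2/(1+\eps)\ge q$. Since $v_i\le1$, every $\xi_i$ is at most $\eps$. The last sum in~\eqref{eq:odds2} is therefore at most $\eps$.

For the other sum, consider first the indices with $0<\xi_i\le\lambda_0/\eps$. Each satisfies
\[
v_i\;\le\;\frac1q\cdot\frac{\lambda_0}{\eps}\cdot c\Big(\frac{2\lambda_0}{\eps}\Big)^b\;\le\;\frac{4}{\eps^4Q},
\]
and there are at most $\eps^5Q/4$ of them, so they contribute at most $\eps$. Indices with $\xi_i=0$ have $v_i=0$. All remaining indices have $\lambda_0/(\xi_i+\lambda_0)\le\eps$ and together contribute at most $\eps$. Thus $p/(1-p)\ge(1-3\eps)b$, which implies $p\ge(1-3\eps)b/(1+b)=(1-3\eps)\rho$.
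\end{proof}

The next lemma restates the construction in terms of $\eta$ and $\tau$.

\begin{lemma}\label{lem:finite}
Let $\tau\le2/5$ and $\eps\in(0,\frac1{32}]$. Let $m$ and $M$ be integers with
\[
0\le m\le\eps^5h^{1-9\eps}/4,\qquad M\ge2(1+\eta)^2h/\eps .
\]
There are a rational $\bar c>1+\eta$ and a random vector $\bl$, uniform on a finite list of vectors in $\mathbb Q_+^M$, such that
\begin{enumerate}
\item[(i)] $\frac1M\sum_i\tilde\ell_i\le1$ always, and
\item[(ii)] $\P[\bw\tr\bl>\bar c]\ge(1+2\eps)\tau$ for every $m$-sparse $\bw\in\Delta_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=(1+8\eps)\tau\le1/2$, and define $c>1$ by $(1-1/c)^{1+\eps}=\eta/(1+\eta)$. The number $Q$ of Lemma~\ref{lem:levy} is then $h^{1/((1+\eps)(1+8\eps))}$, which lies in $[h^{1-9\eps},h]$. Put $v=1/c$ and $t_0=1+\eps(1-v)$. Bernoulli's inequalities $(1-v)^\eps<1-\eps v$ and $(1-v)^{1+\eps}\ge1-(1+\eps)v$ give
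\[
v\,t_0\;<\;1-(1-v)^{1+\eps}=\frac1{1+\eta}\;\le\;(1+\eps)v .
\]
Hence $c/t_0>1+\eta$ and $c^2\le2(1+\eta)^2$. In particular, Lemma~\ref{lem:levy} applies with this $M$.

Let $\by'=\by/t_0$ if the average coordinate of $\by$ is at most $t_0$, and let $\by'=\bm0$ otherwise. Then $\by'$ satisfies (i), and every $m$-sparse $\bw$ has
\[
\P[\bw\tr\by'>c/t_0]\;\ge\;(1-4\eps)(1+8\eps)\tau\;\ge\;(1+3\eps)\tau .
\]
Halfspaces in $\Real^M$ have finite VC dimension. By Fact~\ref{fact:vc}, some finite list of realizations of $\by'$ reproduces all these probabilities within $\eps\tau$. Choose a rational $\bar c\in(1+\eta,c/t_0)$. Round each coordinate in the list down to a rational number that is at least $\bar ct_0/c$ times its value. The resulting list satisfies (i) and (ii).
\end{proof}

We now define the family of bandits used in all three lower bounds.

\begin{example}\label{exm:hard}
Take $\eps,m,M,\bar c,\bl$ from Lemma~\ref{lem:finite}, and a number $0\le p_0\le\min\{\delta,\eps\tau\}$. The $k$ actions consist of nonempty disjoint \emph{groups} $\mathcal A_1,\dots,\mathcal A_M$ and two \emph{reference} actions. There are four independent sources of randomness: the vector $\bl$, a set $\tilde B\subseteq\bigcup_i\mathcal A_i$ of \emph{trapped} actions, an event $F$ with $1-\P[F]=(1-\delta)/(1-p_0)$, and a fair coin. Let $W$ be the smallest positive integer that bounds all coordinates of $\bl$ and satisfies
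\[
k(1+\eta)/W\;\le\;1-(1+\eta)/\bar c .
\]
For $a\in\mathcal A_i$, set $\tilde x_a=W$ if $F$ occurs or $a\in\tilde B$, and set $\tilde x_a=\tilde\ell_i$ otherwise. The coin gives one reference action $\tilde x_a=0$ and the other $\tilde x_a=W$.

The rewards $1-\tilde x_a/W$ lie in $[0,1]$, define a linear bandit with identity features, and have regret vector $\bx/W$. Scaling does not affect $(\eta,\tau)$-optimality, so we measure regret by $\bx$.
\end{example}

\begin{lemma}\label{lem:embed}
Under Assumption~\ref{asm:range}, the bandit in Example~\ref{exm:hard} has the following properties.
\begin{enumerate}
\item[(a)] If a set $S^\star$ consists of one action from each group and $\P[S^\star\cap\tilde B\ne\emptyset]\le p_0$, then $\Reg^\star_\delta\le1$.
\item[(b)] If $\Reg_{\delta'}(\bpi)\le1+\eta$, then $S=\{a\mid\pi_a>(1+\eta)/W\}$ meets more than $m$ groups, and $\P[S\cap\tilde B\ne\emptyset]\le\tau+p_0$.
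\end{enumerate}
\end{lemma}
\begin{proof}
(a) With probability at least $1-\delta$, the event $F$ does not occur and $S^\star$ avoids $\tilde B$. The uniform policy on $S^\star$ then has regret $\frac1M\sum_i\tilde\ell_i\le1$.

(b) The event $E=\{\bpi\tr\bx\le1+\eta\}$ has probability at least $(1-\delta)(1-\tau)>1/2$. On $E$, no action in $S$ has regret $W$. Therefore $S$ contains no reference action. By the choice of $W$, the total weight of $S$ is $\pi(S)\ge(1+\eta)/\bar c$. Define $\bw\in\Delta_M$ by $w_i=\pi(S\cap\mathcal A_i)/\pi(S)$. Then
\[
E\;\subseteq\;F^{\mathrm c}\cap\{S\cap\tilde B=\emptyset\}\cap\{\bw\tr\bl\le\bar c\}.
\]
The three events on the right are independent, so
\[
\P[S\cap\tilde B=\emptyset]\cdot\P[\bw\tr\bl\le\bar c]\;\ge\;(1-p_0)(1-\tau)\;\ge\;1-\tau-p_0 .
\]
Each factor on the left is thus at least $1-\tau-p_0$. For the first factor, this is the claimed bound. For the second, it gives $\P[\bw\tr\bl>\bar c]\le(1+\eps)\tau$, so $\bw$ is not $m$-sparse by Lemma~\ref{lem:finite}(ii).
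\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose
\begin{equation}\label{eq:choice}
\eps=1/L,\qquad m=\lfloor\eps^5h^{1-9\eps}/4\rfloor,\qquad M=\lceil2(1+\eta)^2hL\rceil .
\end{equation}
Since $h^{\eps}\le e$, we have $m+1>h/(4e^9L^5)$. In Example~\ref{exm:hard}, use one action per group, $\tilde B=\emptyset$, and $p_0=0$. By Lemma~\ref{lem:embed}(a), every $(\eta,\tau)$-optimal policy has $\Reg_{\delta'}(\bpi)\le1+\eta$. By Lemma~\ref{lem:embed}(b), it uses at least $m+1$ actions.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ratio}}

\begin{proof}
Let $h_m\ge2$ satisfy $h_m\ge Cm(32+\log h_m)^5$, with $C$ from Theorem~\ref{thm:lower}. We can take $h_m=O(m\log^5(m+1))$. Apply Theorem~\ref{thm:lower} with $\eta=1/(h_m^\tau-1)$, whose hedging number is $h_m$. Together with Theorem~\ref{thm:upper}, this gives
\[
\frac1{1-h_m^{-\tau}}\;\le\;\kappa(m)\;\le\;\frac1{1-(m+1)^{-\tau}} .
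\]
The second claim is immediate. The first follows from $\log h_m=O(\log(m+1))$ and the inequalities $\max\{1,1/u\}\le1/(1-e^{-u})\le1+1/u$ for $u>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $t=(1+\eta)\Reg^\star_\delta$. Write $p(\bpi)=\P[\bpi\tr\bx>t]$, and let $\hat p(\bpi)$ be its empirical counterpart. For $\tau_0=(1-1/L)\tau$, the hedging number is $h^{1+1/(L-1)}\le eh$. Theorem~\ref{thm:upper} therefore gives $\bpi^\circ\in\mathcal U_m$ with
\[
p(\bpi^\circ)\;\le\;\delta+(1-\delta)\tau_0=\delta'-2\gamma .
\]
We use the Chernoff bound together with the inequality $\mathrm{KL}(u\|v)\ge(u-v)^2/(2\max\{u,v\})$ for Bernoulli laws. It shows that $\hat p(\bpi^\circ)>\delta'-\gamma$ has probability at most $\exp(-N\gamma^2/(2\delta'))$. The same bound holds for the event $\hat p(\bpi)\le\delta'-\gamma$, for each $\bpi\in\mathcal U_m$ with $p(\bpi)>\delta'$. Since $|\mathcal U_m|\le2k^m$ and $\gamma\ge\tau/(4L)$, none of these events occurs with probability at least $1-\beta$.

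In that case $\bpi^\circ$ has empirical VaR at most $t$, and so does the returned policy $\hat{\bpi}$. Hence $\hat p(\hat{\bpi})\le\delta'-\gamma$, which forces $p(\hat{\bpi})\le\delta'$. Each candidate policy is evaluated in $O(Nm)$ operations.
\end{proof}

\section{Proofs of Section~\ref{sec:complexity}}\label{app:complexity}

\subsection{Proof of Theorem~\ref{thm:samples}}

We hide a safe label in each group, and let each scenario reveal very little about these labels.

\begin{proof}
Use the parameters in~\eqref{eq:choice}, with $p_0=0$. Let $n=m+1$ and $s=\lfloor\log_2((k-2)/M)\rfloor$. If $C$ is large enough, then $s\ge32$, $2^s\ge M$, and $s\ge\frac13\log_2k$. Split the $k-2$ non-reference actions into $M$ groups of size at least $2^s$. Label the actions by strings in $\{0,1\}^s$ so that every string occurs in every group.

Each matrix $z\in\{0,1\}^{M\times s}$ defines a posterior as follows. Let $\tilde J$ contain each position of $[M]\times[s]$ independently with probability $p=16\tau/(ns)$. An action in group $i$ with label $v$ belongs to $\tilde B$ if $v_j\ne z_{ij}$ for some $(i,j)\in\tilde J$. Actions whose labels equal the corresponding rows of $z$ are never trapped, so $\Reg^\star_\delta\le1$ by Lemma~\ref{lem:embed}(a).

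Suppose that the output $\bpi$ is $(\eta,\tau)$-optimal. By Lemma~\ref{lem:embed}(b), the set $S$ contains $n$ actions from distinct groups. Select them by a fixed rule that depends only on $\bpi$. Let $D$ be the number of their $ns$ label bits that differ from $z$. The same lemma gives $1-(1-p)^D\le\tau$. Hence $pD\le-\log(1-\tau)\le2\tau$, that is,
\begin{equation}\label{eq:bits}
D\le ns/8 .
\end{equation}

Now draw $z$ uniformly at random and suppose that $Np\le1/64$. Call a position \emph{revealed} if it belongs to $\tilde J$ in at least one of the $N$ scenarios. Positions are revealed independently, each with probability at most $1/64$. The probability that some row has more than $s/2$ revealed positions is at most $M2^s64^{-s/2}\le2^{-s}$.

Assume that there is no such row. Condition on the revealed bits of $z$ and on all randomness other than $z$. This determines the scenarios, the output, and the selected actions, if they exist. At least $ns/2$ of the bits of $z$ in the selected rows remain independent and uniform. By Hoeffding's inequality, \eqref{eq:bits} holds with probability at most $e^{-ns/16}\le e^{-2}$.

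Averaged over $z$, the algorithm thus succeeds with probability at most $2^{-s}+e^{-2}<2/3$, a contradiction. We conclude that $N>1/(64p)=ns/(1024\tau)$. The theorem follows from $n>h/(4e^9L^5)$ and $s\ge\frac13\log_2k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

Here the actions are partial labelings of a Label Cover instance. Lemma~\ref{lem:embed} forces a good policy to use many groups, and the traps force the labelings that it uses to agree.

\begin{proof}
Let $\eps=\nu/18$. Because $\tau_j=O(\delta_j)$, we can fix a power of two $H$ with $16\tau_j/H\le\min\{\delta_j,\eps\tau_j\}$ for all $j$. We reduce from Fact~\ref{fact:lc} with $t=8H$ and $\mu=1/12$. Take an instance of size $Z$ with $|U|=n$. We may assume that $n$ exceeds any given constant, since otherwise exhaustive search takes polynomial time.

\emph{Parameters.} Let $j=\lceil n^{1/(1-3\nu/4)}\rceil$, and drop the index $j$ from the parameters. Then $\eps^5h^{1-9\eps}/4=j^{1-\nu/2+o(1)}\ge n$. Apply Lemma~\ref{lem:finite} with $m=n$ and with an admissible $M=O((1+\eta)^2h)$. Its two conditions can be checked by solving finitely many linear programs. Hence a suitable pair $(\bar c,\bl)$ can be found by enumeration, in time that depends only on $n$.

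Let $D=\lceil\log_2M\rceil+2=O(j^{\nu/8})$. There are sets $U_1,\dots,U_M\subseteq U$, each of size at most $D$, such that any $n$ of them together cover more than half of $U$. To see this, form each set from $D$ independent uniform vertices. A union bound over the $n$ indices and over the subsets of $U$ of size at most $n/2$ bounds the failure probability by $M^n2^n2^{-Dn}<1$. These sets can also be found by enumeration.

\emph{The bandit.} In Example~\ref{exm:hard}, let $p_0=16\tau/H$, and let $\mathcal A_i$ have one action for each labeling $\sigma$ of $U_i$. A \emph{test} chooses $v\in V$ uniformly and marks each label of $v$ with probability $1/H$, pairwise independently. Affine maps over a finite field of characteristic two provide such marks from a sample space of size $O(Z^2)$. The test \emph{catches} the action $\sigma\in\mathcal A_i$ if $P_{uv}(\sigma_u)$ is marked for some neighbor $u\in U_i$ of $v$. With probability $2\tau$, let $\tilde B$ consist of the actions caught by at least one of eight independent tests. Otherwise, let $\tilde B=\emptyset$. The table $I$ of this posterior can be written in time $f_1(n)Z^{D+O(1)}$, for some function $f_1$.

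\emph{Completeness.} Suppose that $\sigma$ satisfies the instance, and let $S^\star$ consist of its restrictions to $U_1,\dots,U_M$. A test at $v$ catches an action of $S^\star$ only if the single label $\sigma_v$ is marked. Hence $\P[S^\star\cap\tilde B\ne\emptyset]\le2\tau\cdot8/H=p_0$, and $\Reg^\star_\delta\le1$ by Lemma~\ref{lem:embed}(a).

\emph{Soundness.} Suppose that every labeling weakly agrees at less than $1/12$ of $V$. We show that no policy has $\Reg_{\delta'}(\bpi)\le1+\eta$. If one did, its set $S$ from Lemma~\ref{lem:embed}(b) would meet more than $n$ groups. The corresponding sets $U_i$ cover a set $U'$ with $|U'|>n/2$. Give each $u\in U'$ a label assigned to it by some action in $S$, and label the rest of $U$ arbitrarily.

By biregularity, a uniform vertex of $V$ has on average more than $t/2$ of its $t$ neighbors in $U'$. Therefore at least $1/3$ of the vertices of $V$ have at least $t/4=2H$ neighbors in $U'$. Discarding those at which the labeling weakly agrees leaves at least $1/4$ of $V$. At each remaining vertex, the actions in $S$ project to at least $2H$ distinct labels. The number of these labels that are marked has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, it is positive with probability at least $1/2$. One test thus catches an action of $S$ with probability at least $1/8$, and
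\[
\P[S\cap\tilde B\ne\emptyset]\;\ge\;2\tau\big(1-(7/8)^8\big)\;>\;1.2\,\tau\;>\;\tau+p_0 .
\]
This contradicts Lemma~\ref{lem:embed}(b).

\emph{Running time.} Run the supposed algorithm on $I$, and check exactly whether its output has $\Reg_{\delta'}(\bpi)\le1+\eta$. The check passes with probability at least $2/3$ in the first case and never in the second. Since
\[
(D+O(1))\,h^{1-\nu}\;\le\;j^{1-7\nu/8+o(1)}=o(n),
\]
the total time is $f_2(n)Z^{o(n)}$ for some function $f_2$. This contradicts Fact~\ref{fact:lc}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scenario}}

\begin{proof}
Theorem~\ref{thm:upper} with $m=1$ and $\tau=\delta/2$ gives an action whose regret $\Reg_{3\delta/2}$ is at most $\Reg^\star_\delta/(1-2^{-\delta/2})\le(1+3/\delta)\Reg^\star_\delta$. The first claim follows from the Chernoff argument in the proof of Theorem~\ref{thm:alg}, with $k$ candidates, tolerance $2\delta$, and $\gamma=\delta/4$.

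For the second claim, apply Theorem~\ref{thm:time} with $\nu=1/2$, $\delta_j=2^{-\lceil j^{1/16}\rceil-2}$, and $\tau_j=\delta_j/(1-\delta_j)$, so that $\delta'_j=2\delta_j$. Choose rational $\eta_j$ with $j+1<h_j<j+2$. Then
\[
\eta_j=\frac1{h_j^{\tau_j}-1}=\frac{1+o(1)}{\delta_j\log j}=\frac{1+o(1)}{16\,\delta_j\log\log(1/\delta_j)} .
\]
In particular, $\log(1+\eta_j)=O(j^{1/16})$. For large $j$, an algorithm with the stated guarantee would return $(\eta_j,\tau_j)$-optimal policies within the time excluded by Theorem~\ref{thm:time}.
\end{proof}

\section{Log-Concave Posterior}\label{app:logconcave}

The posteriors behind our lower bounds spread their losses over many scales. Log-concave posteriors, such as those of logistic or pairwise-preference models with a Gaussian prior, are much better behaved. For them, the dependence of the support on $1/\tau$ drops from exponential to polylogarithmic.

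We use three standard properties \citep{Lovasz2007}. A linear function of a log-concave vector is log-concave or constant. A log-concave variable $\tilde y$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$. It also satisfies $\P[\tilde y-\E\tilde y>u\varsigma]\le e^{1-u}$ for $u>0$. Write $\|\tilde y\|=(\E\tilde y^2)^{1/2}$. If $\|\tilde y\|>0$, it follows that
\begin{equation}\label{eq:lc}
\P\big[|\tilde y|\le\|\tilde y\|/32\big]\le1/4,\qquad \P\big[\tilde y>(1+u)\|\tilde y\|\big]\le e^{1-u}.
\end{equation}
For the first inequality, use the density bound when $\varsigma\ge\|\tilde y\|/4$, and Chebyshev's inequality otherwise.

\begin{theorem}
Suppose that the rewards are linear in $\bm\theta$ and the posterior is log-concave. Then there is an $m$-sparse $(\eta,\tau)$-optimal policy with
\[
m=O\big(1+\eta^{-2}\log^2(2/\tau)\big).
\]
Such a policy can be found with probability at least $1-\beta$ from $N=O((m\log k+\log(1/\beta))/\tau^2)$ scenarios in $(kN)^{O(m)}$ arithmetic operations.
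\end{theorem}
\begin{proof}
Let $\bpi$ be optimal, $t=\Reg^\star_\delta$, and $E=\{\bpi\tr\bx\le t\}$. The variables $\tilde y_a=\tilde x_a-\bpi\tr\bx$ are linear in $\tilde{\bm\theta}$ and satisfy $\sum_a\pi_a\tilde y_a=0$. On $E$ we have $\tilde y_a\ge-t$, and therefore $\sum_a\pi_a|\tilde y_a|\le2t$. Let $\sigma_a=\|\tilde y_a\|$. Since $\P[E]\ge1/2$, \eqref{eq:lc} gives $\E[|\tilde y_a|\mathbf 1_E]\ge\sigma_a/128$. Hence
\[
s:=\sum_a\pi_a\sigma_a\le256\,t .
\]
If $s=0$, any action in the support of $\bpi$ has almost surely the same regret as $\bpi$, and we take it as the policy $\bpi'$ below.

Otherwise, let $\omega_a=2s/(s+\sigma_a)\in(0,2]$. Draw $m\ge16$ actions $a_1,\dots,a_m$ independently with probabilities $\pi_a/\omega_a$, which sum to one. Put
\[
\bar\omega=\frac1m\sum_i\omega_{a_i},\qquad \tilde v=\frac1m\sum_i\omega_{a_i}\tilde y_{a_i}.
\]
Over the draw of the actions, $\bar\omega$ has mean $1$ and variance at most $1/m$. The terms $\omega_{a_i}\tilde y_{a_i}$ are independent, centered elements of $L^2$ with norm at most $2s$, so $\|\tilde v\|^2$ has mean at most $4s^2/m$. By the inequalities of Chebyshev and Markov, some draw has both $\bar\omega\ge1/2$ and $\|\tilde v\|\le3s/\sqrt m$.

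Let $\bpi'$ give weight $\omega_{a_i}/(m\bar\omega)$ to the $i$th sampled action. Then $(\bpi'-\bpi)\tr\bx=\tilde v/\bar\omega$ is linear in $\tilde{\bm\theta}$ and has norm at most $1536\,t/\sqrt m$. By~\eqref{eq:lc}, it exceeds $\eta t$ with probability at most $\tau/4$ as soon as $\sqrt m\ge1536\,(2+\log(4/\tau))/\eta$. Thus $\Reg_{\delta+\tau/4}(\bpi')\le(1+\eta)t$.

To find a policy, minimize the empirical VaR at tolerance $\delta+3\tau/8$ over all $m$-sparse policies. The events $\{\bpi\tr\bx>(1+\eta)t\}$ with $m$-sparse $\bpi$ form a union of at most $k^m$ classes of VC dimension at most $m+1$. By Sauer's lemma, this union has VC dimension $O(m\log k)$. By Fact~\ref{fact:vc}, all their probabilities are estimated within $\tau/8$ with probability at least $1-\beta$. In that case the minimizer has empirical VaR at most $(1+\eta)t$, and its true probability of exceeding this value is at most $\delta+\tau/2\le\delta'$.

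Finally, on each support the empirical VaR is linear on every cell cut out of the simplex by the hyperplanes on which two scenarios have equal regret. Its minimum is attained at a vertex of such a cell, and there are at most $(N^2+m)^m$ vertices to enumerate.
\end{proof}

\end{document}
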